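# Complex-Valued ICA without a Mixing Model: A Robust and Equivariant Estimator for Sources with Nonzero Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robustness guarantees for independent component analysis (ICA) usually require that most observations follow the mixing model exactly, or that the noise has a known form. This paper drops the mixing model. There are $n$ independent, standardized, possibly noncircular complex sources, with bounded twelfth moments and kurtoses bounded away from zero. The $n$ observed signals may depend on them in an arbitrary way. We construct a randomized, affine equivariant blind estimator that obeys the weighted unitary constraint. Given $T\ge Cn^6$ independent source snapshots, its total squared error is at most $C(\mathrm{OPT}+n^2/T)$ with probability at least $0.98$. Here OPT is the error of the best affine separator fitted with knowledge of the sources, and $C$ does not depend on $n$. The running time is polynomial, with a degree that depends on the moment and kurtosis bounds. For sub-Gaussian sources and a well-conditioned mixture in which a fraction $\varepsilon$ of the individual sensor readings is corrupted, clipping followed by this estimator gives error $O(\varepsilon\log(1/\varepsilon)+n/T)$ per source, even if no snapshot is intact. The dependence on $\varepsilon$ is optimal.

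**Keywords:** complex-valued independent component analysis; FastICA algorithm; robustness; cellwise contamination; equivariance

**MSC:** 62F35; 62H12; 62H25

## 1. Introduction

Independent component analysis (ICA) recovers independent signals from mixtures of them without training data [1]. For complex signals, a standard method is FastICA, in its circular [2] and noncircular [3] forms. Sensors, however, saturate, fail and pick up interference, so the linear mixing model is rarely exact. The benchmark is then the supervised least-squares, or Wiener, separator, which is fitted to the true sources. This paper asks how much worse a blind and equivariant separator has to be.

One line of work concerns outliers. E and Yang [4] studied the influence function and the equivariance of complex FastICA under the weighted unitary constraint, which requires the outputs to be white. Their influence function is unbounded, as in the real case [5]. Kothari and Steurer [6] gave a polynomial-time ICA algorithm that tolerates a small constant fraction of replaced snapshots. Jia, Kothari and Vempala [7] obtained the optimal total variation error for uniform sources. Both algorithms need most snapshots to be intact. When individual readings are corrupted at rate $\varepsilon$, this can fail once $\varepsilon$ is of order $1/n$, where $n$ is the number of sensors [8,9].

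A second line concerns errors that affect every snapshot. Arora et al. [10] treated independent Gaussian noise. Zeng, Tong and Johnson [11] and Schniter and Johnson [12] compared local minima of the constant modulus cost with Wiener receivers in linear models. Schell [13] and Buchholz and Schölkopf [14] proved stability of ICA under small departures from the model. In the exact real model, Auddy and Yuan [15] showed that the minimax squared error per source is of order $n/T$ for $T$ snapshots. We know of no earlier guarantee that covers an arbitrary, source-dependent distortion of fixed relative power as $n$ grows.

The contributions are as follows, all for sources with bounded twelfth moments and kurtoses bounded away from zero. First, for $T\ge Cn^6$, a polynomial-time blind estimator comes within a dimension-free factor of the supervised error, up to an additive $O(n/T)$ per source. No relation between sources and observations is assumed. Second, for sub-Gaussian sources and well-conditioned mixtures, we determine the optimal error under cellwise contamination. Third, the estimator is exactly equivariant and keeps the weighted unitary constraint of [4], with the ordinary covariance matrix as the weight.

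The estimator is not the original FastICA algorithm. It runs the FastICA iteration on moments that have first been repaired by a semidefinite program. Several of its ingredients are known:

- Wasserstein projection onto a class of well-behaved laws [16];
- pseudo-expectations for robust moment estimation [6];
- random contraction of a tensor with a bounded flattening [17,18];
- local analysis of the perturbed tensor power method [19];
- combining independent copies with roots of unity [20].

The main new step is Lemma 2. It converts a bound on the total distortion into bounds for individual sources whose sum loses no factor of $n$.

Section 2 gives the setting and the estimator. Section 3 proves robustness, Section 4 proves equivariance, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Complex-Valued Sources and Arbitrary Observations

We write $j$ for the imaginary unit, and $*$, $\top$, $H$ for conjugate, transpose and conjugate transpose. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For an $n\times T$ matrix, $\|X\|_T^2=\|X\|_F^2/T$. The standard basis is $e_1,\dots,e_n$, with $n\ge2$. The angle $\angle(w,w')=\arccos|w^Hw'|$ between unit vectors satisfies the triangle inequality.

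**Assumption 1.** The columns of $S=[s(1),\dots,s(T)]$ are independent copies of a vector $s\in\mathbb C^n$ with independent coordinates, and for every $i$,
$$
E\{s_i\}=0,\qquad E\{|s_i|^2\}=1,\qquad E\{|s_i|^{12}\}\le\mu,\qquad |\mathrm{kurt}(s_i)|\ge\kappa_0>0 .
$$
Here $\mathrm{kurt}(s_i)=E\{|s_i|^4\}-2-|E\{s_i^2\}|^2$, and the bounds $\mu,\kappa_0$ are known.

The sources may be noncircular, real or discrete. They may have different laws, and kurtoses of either sign.

**Assumption 2.** The observation matrix $X=[x(1),\dots,x(T)]\in\mathbb C^{n\times T}$ is arbitrary and may depend on all of $S$. The random numbers used by the estimator are independent of $(S,X)$.

**Definition 1.** Let $\mathcal P$ be the group of products of a permutation matrix and a diagonal unitary matrix. The error of an estimate $\hat S$ and the supervised error are
$$
\mathrm{Err}(\hat S)=\min_{P\in\mathcal P}\|\hat S-PS\|_T^2,\qquad
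\mathrm{OPT}=\min_{B\in\mathbb C^{n\times n},\,c\in\mathbb C^n}\ \frac1T\sum_{t=1}^T|Bx(t)+c-s(t)|^2 .
$$

No affine function of the observations has error below OPT. Throughout, $C$ denotes constants that depend only on $\mu$ and $\kappa_0$.

### 2.2. Cumulant Forms

A *pseudo-expectation* is a real linear functional $\mathcal L$ on the polynomials of degree at most six in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$, $z\in\mathbb C^n$, such that $\mathcal L[1]=1$ and $\mathcal L[p^2]\ge0$ whenever $\deg p\le3$. We extend it linearly to complex polynomials. Its *cumulant form* is
$$
Q(a,b;c,d)=\mathcal L[(a^Hz)(b^Hz)(z^Hc)(z^Hd)]-(a^Hc)(b^Hd)-(a^Hd)(b^Hc).
$$
This form is symmetric in $(a,b)$ and in $(c,d)$, and exchanging the two pairs conjugates it. For any form with these symmetries, let $\|Q\|_F$ be the Euclidean norm of its entries, and define the flattening norm
$$
\|Q\|_\flat=\sup_{|d|=1}\|Q(\cdot,\cdot\,;\cdot,d)\|_F .
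$$
Each of the four slots gives the same value, and $|Q(a,b;c,d)|\le\|Q\|_\flat\le\|Q\|_F$ for unit arguments. We also use the linear map on matrices
$$
Q[G]=\mathcal L[(z^HGz)zz^H]-\mathrm{tr}(G)I-G ,
$$
which satisfies $a^HQ[db^H]c=Q(a,b;c,d)$. For a unit vector $w$,
$$
Q[ww^H]w=\mathcal L[|w^Hz|^2(w^Hz)^*z]-2w .
$$
This is the complex FastICA update with the kurtosis nonlinearity [2], with $\mathcal L$ in place of the expectation.

### 2.3. Projected Complex FastICA

Fix the constants
$$
\kappa=\frac{\kappa_0}4,\quad K=400\sqrt\mu,\quad r=\sqrt{\frac{\kappa}{8K}},\quad \tau=\frac{\kappa r}{130},\quad \eta=\frac{\kappa\tau}{60K},\quad \Lambda=\frac{32K^2}{\eta^2}. \tag{1}
$$
Assumption 1 implies $\kappa\le K$. Hence $r\le1$ and $\eta\le\tau/60=\kappa r/7800$.

**Step 1 (whitening).** Let $X_c$ be $X$ with its row means removed. Choose $Y=[y(1),\dots,y(T)]\in\mathbb C^{n\times T}$ with zero row means and $YY^H=TI$, whose row space contains that of $X_c$. Use a rule that depends only on the row space of $X_c$. For example, apply Gram–Schmidt to the reduced row echelon form of $X_c$, and continue with a fixed basis of the zero-mean vectors if the rank is below $n$.

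**Step 2 (circularization).** Put $m=\lfloor T/4\rfloor$ and
$$
v(t)=\frac12\sum_{k=0}^3j^k\,y(4t-k),\qquad t=1,\dots,m. \tag{2}
$$

**Step 3 (projection).** Over pseudo-expectations $\mathcal L_1,\dots,\mathcal L_m$, with average $\mathcal L$ and its cumulant form $Q$, solve
$$
\text{minimize}\quad \frac1m\sum_{t=1}^m\mathcal L_t[|z-v(t)|^2]
\quad\text{subject to}\quad
\mathcal L[z^{\otimes3}(z^{\otimes3})^H]\preceq KI,\quad \|Q\|_\flat\le K. \tag{3}
$$
Call the resulting form $\hat Q$.

**Step 4 (FastICA).** Repeat the following $\lceil(4n)^{3+2K^2/\eta^2}\rceil$ times. Draw a standard Gaussian element $G$ of the space of Hermitian matrices with inner product $\mathrm{tr}(GG')$. Start from a *leading eigenvector* of $\hat Q[G]$, that is, a unit eigenvector for an eigenvalue of largest modulus. Perform $\lceil\log_2T\rceil$ iterations
$$
w\leftarrow\frac{\hat Q[ww^H]w}{|\hat Q[ww^H]w|},
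$$
discarding the run if a denominator vanishes. Put $\lambda=w^H\hat Q[ww^H]w$. *Accept* the final vector $w$ if it is within angle $r/4$ of its starting point and
$$
|\lambda|\ge\kappa/2,\qquad \|\hat Q[ww^H]-\lambda ww^H\|\le\tau. \tag{4}
$$
Let $\mathcal W$ be a maximal set of accepted vectors whose pairwise angles exceed $r/4$.

**Step 5 (selection).** Over weights $\theta_w\in[0,1]$ and matrices $Z\succeq0$ with $\mathrm{tr}\,Z\le2n$, solve
$$
\text{maximize}\quad\sum_{w\in\mathcal W}\theta_w-\Lambda\,\mathrm{tr}\,Z
\quad\text{subject to}\quad\sum_{w\in\mathcal W}\theta_www^H\preceq2I+Z. \tag{5}
$$
Let the columns of $V$ be the $n$ vectors of largest weight, padded with arbitrary unit vectors if necessary. Let $W$ be a unitary matrix nearest to $V^H$ in Frobenius norm. Output
$$
\hat S=WY,\qquad \hat A=T^{-1}X_c\hat S^H .
$$

Problems (3) and (5) are semidefinite programs with bounded feasible sets and explicit interior points. For (3), such a point is given by the standard circular Gaussian law. We only need feasible solutions that are optimal to within $1/T$, and the ellipsoid method finds these in polynomial time [21]. We treat real arithmetic, eigendecompositions and Gaussian draws as exact. The running time is then polynomial in $n$ and $T$ for fixed $\mu$ and $\kappa_0$.

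## 3. Robustness of the Projected FastICA Estimator

### 3.1. Comparison with Supervised Separation

**Theorem 1.** *There is a constant $C=C(\mu,\kappa_0)$ such that, under Assumptions 1 and 2 and for $T\ge Cn^6$, with probability at least $0.98$,*
$$
\mathrm{Err}(\hat S)\le C\Big(\mathrm{OPT}+\frac{n^2}{T}\Big). \tag{6}
$$

Put $\Delta=\mathrm{OPT}+n^2/T$. Let $u(1),\dots,u(m)$ be obtained by applying (2) to $S$ instead of $Y$, and let $E_m$ denote their empirical average. Put
$$
\kappa_i=\frac{\mathrm{kurt}(s_i)}4,\qquad \phi=\big(|u_i|^2u_i^*\big)_{i\le n},\qquad Q_0(a,b;c,d)=\sum_i\kappa_i\,a_i^*b_i^*c_id_i .
$$
The proof uses three lemmas, in all of which $T\ge Cn^6$.

**Lemma 1.** *We have $\|Q_0\|_\flat=\max_i|\kappa_i|\le K-1$. On an event of probability at least $0.99$ that depends only on $S$, the following hold.*

*(a) The evaluations $\mathcal L_t[p]=p(u(t))$ are feasible for (3), and the cumulant form $Q_m$ of their average satisfies $\|Q_m-Q_0\|_F\le\eta/2$.*

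*(b) $\|E_m\{\phi\phi^H\}\|\le K$ and $\|E_m\{u\phi^\top\}-\mathrm{diag}(2+\kappa_i)\|_F^2\le Cn^2/T$.*

*(c) There is a unitary matrix $U$ with $\|UY-S\|_T^2\le C\Delta$.*

**Proof.** See Appendix A. $\square$

From now on we condition on $(S,X)$ and work on this event. The programs, norms and angles in Steps 2–5, and the law of $G$, are preserved by a unitary change of coordinates. Our arguments do not depend on how ties are broken. We may therefore choose coordinates in which $U=I$. Put
$$
F=\hat Q-Q_0,\qquad f_i=\hat Q[e_ie_i^H]e_i-\kappa_ie_i .
$$

**Lemma 2.** *(a) There is a matrix $\Gamma$ with $0\preceq\Gamma\preceq16K^2I$ and $\mathrm{tr}\,\Gamma\le C\Delta$ such that*
$$
|F(a,b;c,d)|\le\eta+\sqrt{w^H\Gamma w}
$$
*whenever $a,b,c,d$ are unit vectors and $w$ is one of them.*

*(b) $\sum_{i=1}^n|f_i|^2\le C\Delta$.*

**Proof.** See Appendix B. $\square$

Call a unit vector $w$ *clean* if $w^H\Gamma w\le\eta^2$, and let $\mathcal G=\{i:e_i\text{ is clean}\}$. Then
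$$
n-|\mathcal G|\le\mathrm{tr}\,\Gamma/\eta^2\le C\Delta. \tag{7}
$$

**Lemma 3.** *(a) If $i\in\mathcal G$ and a run in Step 4 starts within angle $3r/5$ of $e_i$, then its final vector satisfies*
$$
\angle(w,e_i)\le\frac{4|f_i|}{\kappa}+\frac1T\le\frac r{10}.
$$

*(b) Every clean accepted vector is within angle $r/10$ of some $e_i$.*

*(c) With probability at least $0.99$, every $e_i$ with $i\in\mathcal G$ is within angle $r/10$ of an accepted vector.*

**Proof.** See Appendix C. $\square$

**Proof of Theorem 1.** Assume that the event in Lemma 3(c) also occurs.

*Step 1. The list contains accurate vectors.* Let $i\in\mathcal G$. By Lemma 3(c) and the maximality of $\mathcal W$, some $w_i\in\mathcal W$ is within angle $r/10+r/4$ of $e_i$. Since $w_i$ was accepted, its run started within angle $r/10+r/4+r/4=3r/5$ of $e_i$. Thus Lemma 3(a) applies to $w_i$, and in particular the $w_i$ are distinct. By Lemma 2(b), there are phases $\omega_i$ such that $d_i=w_i-\omega_ie_i$ satisfies
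$$
|d_i|\le\frac r{10},\qquad\sum_{i\in\mathcal G}|d_i|^2\le C\Delta. \tag{8}
$$

*Step 2. The value of (5) is nearly $n$.* Give weight one to the $w_i$ and weight zero to all other vectors, and take $Z=2\sum_id_id_i^H$. This is feasible, because $w_iw_i^H\preceq2e_ie_i^H+2d_id_i^H$. By (7), (8) and $1/T\le\Delta$, the computed solution satisfies
$$
\sum_w\theta_w-\Lambda\,\mathrm{tr}\,Z\ge n-C\Delta. \tag{9}
$$

*Step 3. The other vectors receive little weight.* Let $\rho$ be the total weight of the vectors that are not clean. Taking the trace of the constraint in (5) against $\Gamma$ gives $\eta^2\rho\le2\,\mathrm{tr}\,\Gamma+16K^2\,\mathrm{tr}\,Z$. Hence
$$
\rho\le C\Delta+\tfrac12\Lambda\,\mathrm{tr}\,Z. \tag{10}
$$
At most one member of $\mathcal W$ lies within angle $r/10$ of a given $e_i$. By Lemma 3(b), $\mathcal W$ therefore has at most $n$ clean members, and at most $n-|\mathcal G|$ of them differ from all the $w_i$.

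In particular, $\sum_w\theta_w\le n+\rho$. Together with (9) and (10), this gives $\mathrm{tr}\,Z\le C\Delta$, and then $\rho\le C\Delta$. By (7), the total weight outside $\{w_i\}$ is at most $C\Delta$. Using (9) again,
$$
\sum_{i\in\mathcal G}(1-\theta_{w_i})\le C\Delta .
$$

*Step 4. Conclusion.* At least $n-C\Delta$ of the $w_i$ have weight above $1/2$, and at most $C\Delta$ other vectors do. If at most $n$ vectors have weight above $1/2$, all of them are selected. Otherwise, only such vectors are selected. In both cases, at least $n-C\Delta$ columns of $V$ are among the $w_i$.

Match the remaining columns arbitrarily to the unused basis vectors. By (8), $\|V^H-P\|_F^2\le C\Delta$ for some $P\in\mathcal P$. Since $P$ is unitary, $\|W-P\|_F\le2\|V^H-P\|_F$. Finally, $YY^H=TI$ gives
$$
\|\hat S-PS\|_T\le\|W-P\|_F+\|Y-S\|_T\le C\sqrt\Delta .\qquad\square
$$

**Remark 1.** Suppose that the pairs $(x(t),s(t))$ are independent and identically distributed with finite variances. Then $E\{\mathrm{OPT}\}$ is at most the mean squared error of the Wiener separator. By Markov's inequality, (6) holds with that error in place of OPT, with probability at least $0.97$. This covers nonlinear sensors, quantization and source-dependent interference.

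**Remark 2.** OPT does not control the raw fourth moments. Moving one snapshot of $X=S$ by a vector of length $\sqrt{\delta T}$ gives $\mathrm{OPT}\le\delta$, but for large $T$ it changes a fourth moment by about $\delta^2T$. This is the reason for Step 3 of the algorithm.

Theorem 1 also gives a dimension-free, Lipschitz form of the identifiability theorem of ICA [1].

**Corollary 1.** *Let $s$ and $\tilde s$ be jointly distributed, and let each have a law as in Assumption 1. Then every matrix $L\in\mathbb C^{n\times n}$ satisfies*
$$
\min_{P\in\mathcal P}\|L-P\|_F^2\le C\,E\{|Ls-\tilde s|^2\}.
$$

**Proof.** Put $\delta^2=E\{|Ls-\tilde s|^2\}$. Draw $T$ independent copies of the pair, and take $X=S$. Relative to $S$, OPT is zero. Relative to $\tilde S$, it is at most $\|LS-\tilde S\|_T^2$, which tends to $\delta^2$. With probability at least $0.96$, (6) holds for both source matrices and the same $\hat S$. Then $\|\tilde S-PS\|_T\le C\delta+o(1)$ for some $P\in\mathcal P$, and so $\|(L-P)S\|_T\le C\delta+o(1)$. Let $T\to\infty$ and use $SS^H/T\to I$. $\square$

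### 3.2. Cellwise Contamination

We call $X$ an *$\varepsilon$-corruption* of $AS$ if the two matrices differ in at most $\varepsilon nT$ entries. The positions and the new values may depend on $A$ and $S$. *Clipping at level $\ell$* replaces each entry $x$ with $|x|>\ell$ by $\ell x/|x|$.

**Theorem 2.** *(a) Let Assumptions 1 and 2 hold, with $E\{\exp(|s_i|^2/\nu^2)\}\le2$ for all $i$. Let $X$ be an $\varepsilon$-corruption of $AS$, where $0<\varepsilon\le1/3$, $\|A\|\le1$ and $\|A^{-1}\|\le\chi$. Clip $X$ at level $\ell=C_0\nu\sqrt{\log(1/\varepsilon)}$, for a suitable absolute constant $C_0$, and apply the estimator. If $T\ge Cn^6$, then with probability at least $0.97$,*
$$
\frac{\mathrm{Err}(\hat S)}n\le C\Big(\nu^2\chi^2\,\varepsilon\log\frac1\varepsilon+\frac nT\Big).
$$

*(b) For every $n$ and $0<\varepsilon\le1/3$, there are sources as in (a), with absolute constants $\mu,\kappa_0,\nu$, and an $\varepsilon$-corruption with $A=I$, for which every estimator satisfies*
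$$
\liminf_{T\to\infty}\Pr\Big\{\frac{\mathrm{Err}(\hat S)}n\ge\frac\varepsilon3\log\frac1\varepsilon\Big\}\ge\frac12 .
$$

**Proof.** (a) Write the clipped matrix as $AS+D$, and let $x$ be an entry of $AS$. The corresponding entry of $D$ has modulus $(|x|-\ell)_+$ if the cell is intact, and at most $2\ell+(|x|-\ell)_+$ otherwise.

The rows of $A$ have norm at most one. Hoeffding's inequality for sub-Gaussian sums [22] gives $\Pr\{|x|>y\}\le4\exp(-cy^2/\nu^2)$ with an absolute $c>0$. For large $C_0$, it follows that $E\{(|x|-\ell)_+^2\}\le\nu^2\varepsilon$. By Markov's inequality, with probability at least $0.99$,
$$
\|D\|_T^2\le n\,(8\ell^2+200\nu^2)\,\varepsilon. \tag{11}
$$
Since $\mathrm{OPT}\le\|A^{-1}D\|_T^2\le\chi^2\|D\|_T^2$, Theorem 1 proves (a).

(b) Put $h^2=\log(1/\varepsilon)>1$ and $\gamma=\varepsilon h^2/2<1/2$. Let each source be real and symmetric, with modulus $h$ with probability $\varepsilon/2$ and modulus $b$ otherwise, where $b\in(0,1)$ gives unit variance. Then $E\{e^{s_i^2}\}\le1/2+e\le4$ and $\mathrm{kurt}(s_i)\le\varepsilon h^4/2-2\le-1$. So the assumptions hold with absolute constants.

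Set all entries of modulus $h$ to zero if there are at most $\varepsilon nT$ of them, which has probability tending to one. Otherwise change nothing. Let $S'$ be $S$ with the signs of those entries reversed. It has the same law as $S$, and it gives the same $X$ whenever the entries are erased.

Since $S(S')^H/T\to(1-2\gamma)I$, we have $\min_P\|S-PS'\|_T^2\to4\gamma n$. By the triangle inequality, any $\hat S$ has error at least $(1-o(1))\gamma n$ relative to $S$ or to $S'$. These two cases are equally likely, and $\gamma>\varepsilon h^2/3$. $\square$

**Remark 3.** The loss has to be averaged over the sources. If $A=I$, erasing $\lfloor\varepsilon n\rfloor$ sensors destroys that many sources completely.

## 4. Equivariance of the Projected FastICA Estimator

**Definition 2.** A randomized estimator $(\hat A,\hat S)$ is *affine equivariant* if, for the same random numbers, replacing every $x(t)$ by $Mx(t)+c$ with $M$ invertible replaces $\hat A$ by $M\hat A$ and leaves $\hat S$ unchanged.

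**Theorem 3.** *(a) The estimator of Section 2.3 is affine equivariant. If $C_x=X_cX_c^H/T$ is nonsingular, then $\hat B=\hat A^{-1}$ satisfies $\hat S=\hat BX_c$ and the weighted unitary constraint $\hat BC_x\hat B^H=I$.*

*(b) In the setting of Theorem 1, let $X=AS+D$ with $A$ invertible and $D$ arbitrary. With probability at least $0.98$,*
$$
\min_{P\in\mathcal P}\|A^{-1}\hat AP-I\|_F^2\le C\Big(\|A^{-1}D\|_T^2+\frac{n^2}T\Big).
$$

**Proof.** (a) The transformation replaces $X_c$ by $MX_c$ and preserves its row space. Hence $Y$ and $\hat S$ are unchanged, and $\hat A$ becomes $M\hat A$. The rows of $\hat S/\sqrt T$ are orthonormal, and their span contains the rows of $X_c$. Therefore $X_c=\hat A\hat S$ and $C_x=\hat A\hat A^H$.

(b) By (a) we may take $A=I$, so that $\mathrm{OPT}\le\|D\|_T^2$. Let $P$ attain $\mathrm{Err}(\hat S)$. Since $\hat S$ has zero row means,
$$
\hat AP-I=T^{-1}(X-P^H\hat S)\hat S^HP .
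$$
The Frobenius norm of this matrix is at most $\|X-P^H\hat S\|_T\le\|D\|_T+\sqrt{\mathrm{Err}(\hat S)}$. Theorem 1 completes the proof. $\square$

**Remark 4.** The constant in (b) does not depend on $A$. By (11), the bound of Theorem 2(a) also holds for $n^{-1}\min_P\|\hat AP-A\|_F^2$. The clipping in Theorem 2 is not affine equivariant: like the cellwise model itself, it refers to the sensor coordinates.

## 5. Conclusions

For $n$ independent complex sources with bounded twelfth moments and kurtoses bounded away from zero, and any $n$ observed signals, blind separation comes within a dimension-free factor of supervised linear separation, up to a sampling term. The estimator is equivariant and obeys the weighted unitary constraint. For sub-Gaussian sources and well-conditioned mixtures, adding a clipping step gives the optimal dependence on the fraction of corrupted readings. The constants, the sample size $Cn^6$ and the degree of the running time are very large, and we make no claim of practical efficiency.

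## Appendix A

**Proof of Lemma 1.** The coordinates of $u=u(1)$ are independent and have unit variance. A cyclic shift of the four copies of $s_i$ shows that $ju_i$ has the same law as $u_i$. Thus $E\{u_i^k(u_i^*)^l\}=0$ for distinct $k,l\in\{0,1,2,3\}$. Additivity of cumulants gives $E\{|u_i|^4\}=2+\kappa_i$. It follows that $Q_0$ is the cumulant form of the law of $u$, and that
$$
E\{\phi\phi^H\}=\mathrm{diag}\big(E\{|u_i|^6\}\big),\qquad E\{u\phi^\top\}=\mathrm{diag}(2+\kappa_i).
$$

Minkowski's inequality gives $E\{|u_i|^{12}\}\le2^{12}\mu$. So $E\{|u_i|^6\}$ and $|\kappa_i|$ are at most $64\sqrt\mu$. Each row of the Hermitian matrix $E\{u^{\otimes3}(u^{\otimes3})^H\}$ has at most six nonzero entries, each at most $64\sqrt\mu$. Its norm is therefore at most $384\sqrt\mu\le K-1$.

Consider an array of $q$ entries, each a product of at most six coordinates of $u$ or $u^*$. The expected squared Frobenius distance between its empirical and true means is at most $Cq/T$. The arrays in (a) have $q=n^6$ and $q=n^4$, and those in (b) have $q=n^2$. Markov's inequality now gives (a) and (b).

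The same argument applies to the sample mean $\bar s$ and sample covariance $C_s$ of $S$. It gives
$$
\zeta:=|\bar s|+\|C_s-I\|_F\le Cn/\sqrt T<1 .
$$
With large enough constants, the total failure probability is below $0.01$.

For (c), let $S_w$ have columns $C_s^{-1/2}(s(t)-\bar s)$. Then $\|S_w-S\|_T\le|\bar s|+\|C_s^{1/2}-I\|_F\le\zeta$. Let $\sigma_1,\dots,\sigma_n\in[0,1]$ be the singular values of $S_wY^H/T$. The affine least-squares fit of $S_w$ by $Y$ has squared error $\sum_k(1-\sigma_k^2)$. Every affine function of $X$ is an affine function of $Y$, so this error is at most $(\sqrt{\mathrm{OPT}}+\zeta)^2$. For a unitary polar factor $U$ of $S_wY^H/T$,
$$
\|UY-S_w\|_T^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)\le2(\sqrt{\mathrm{OPT}}+\zeta)^2 .
$$
The triangle inequality gives (c). $\square$

## Appendix B

**Proof of Lemma 2.** For a polynomial $p(z,u)$, write
$$
\langle p\rangle=\frac1m\sum_t\mathcal L_t[p(z,u(t))],
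$$
where the $\mathcal L_t$ are the computed solution of (3). This functional is nonnegative on squared moduli of polynomials of degree at most three. It therefore obeys the Cauchy–Schwarz inequality on such polynomials. Put
$$
\Sigma=\langle(z-u)(z-u)^H\rangle\succeq0 .
$$

By (2), $E_m\{|v-u|^2\}\le(T/m)\|Y-S\|_T^2\le C\Delta$. By Lemma 1(a), the computed value of (3) is at most $C\Delta$ as well. The polynomial $2|z-v|^2+2|v-u|^2-|z-u|^2$ is a sum of squares, so
$$
\mathrm{tr}\,\Sigma\le C\Delta. \tag{A1}
$$

Let each of $l_1,l_2,l_3$ be $b^Hz$ or $b^Hu$ for some unit vector $b$, or the conjugate of such a form. Put $p_k=|l_k|^2$. By (3) and Lemma 1(a), $\langle p_k^3\rangle\le K$. The right side of the identity
$$
p_1^3+p_2^3+p_3^3-3p_1p_2p_3=\tfrac12(p_1+p_2+p_3)\sum_{k<l}(p_k-p_l)^2
$$
is a sum of squares of cubics, so $\langle p_1p_2p_3\rangle\le K$. Cauchy–Schwarz gives
$$
\big|\langle a^H(z-u)\;l_1l_2l_3\rangle\big|\le\sqrt{K\,a^H\Sigma a}. \tag{A2}
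$$
The same bound holds when the first factor is conjugated.

(a) Replacing $z$ by $u$ in one factor at a time and using (A2), we obtain for unit vectors
$$
|(\hat Q-Q_m)(a,b;c,d)|\le\sqrt K\Big(\sqrt{a^H\Sigma a}+\sqrt{b^H\Sigma b}+\sqrt{c^H\Sigma c}+\sqrt{d^H\Sigma d}\Big). \tag{A3}
$$
Let $\mathcal V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\eta^2/(64K)$. By (A1), $\dim\mathcal V\le C\Delta$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and split
$$
F=F_0+F_1,\qquad F_0(a,b;c,d)=F(\Pi a,\Pi b;\Pi c,\Pi d).
$$
Both parts have the symmetries of $F$. By (A3) and Lemma 1(a), $|F_0|\le\eta/2+\eta/2=\eta$ on unit vectors.

To control $F_1$ we use the flattening constraint in (3), which gives $\|F\|_\flat\le2K$. In an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$, the form $F_1$ consists of the entries of $F$ with at least one index in $\mathcal V$. Hence
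$$
\|F_1\|_F^2\le4\,(2K)^2\dim\mathcal V\le C\Delta .
$$
Moreover, $\|F_1\|_\flat\le\|F\|_\flat+\|F_0\|_\flat\le4K$.

Define $\Gamma$ by $w^H\Gamma w=\|F_1(\cdot,\cdot\,;\cdot,w)\|_F^2$. Then $0\preceq\Gamma\preceq16K^2I$ and $\mathrm{tr}\,\Gamma=\|F_1\|_F^2$. By symmetry, $|F_1|\le\sqrt{w^H\Gamma w}$ when any one of its unit arguments equals $w$. This proves (a).

(b) We have $f_i=\langle|z_i|^2z_i^*\,z\rangle-(2+\kappa_i)e_i$, and hence
$$
f_i=\big\langle(|z_i|^2z_i^*-\phi_i)\,z\big\rangle+\big\langle\phi_i\,(z-u)\big\rangle+\big(E_m\{\phi_iu\}-(2+\kappa_i)e_i\big).
$$

Pair the first term with a unit vector, and replace the three factors of $|z_i|^2z_i^*$ one at a time. By (A2) with $a=e_i$, this term has norm at most $3\sqrt{K\Sigma_{ii}}$. Its squared norms sum over $i$ to at most $9K\,\mathrm{tr}\,\Sigma$.

For the second term, put $\xi(t)=\mathcal L_t[z-u(t)]$. Cauchy–Schwarz gives $E_m\{|\xi|^2\}\le\mathrm{tr}\,\Sigma$. The second terms are the columns of $E_m\{\xi\phi^\top\}$, and by Lemma 1(b),
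$$
\|E_m\{\xi\phi^\top\}\|_F^2\le\|E_m\{\phi\phi^H\}\|\;E_m\{|\xi|^2\}\le K\,\mathrm{tr}\,\Sigma .
$$

The third terms contribute at most $Cn^2/T$, again by Lemma 1(b). Together with (A1), these three bounds prove (b). $\square$

## Appendix C

**Proof of Lemma 3.** We first record a perturbation bound. Suppose that $R$ is Hermitian and $\|R-\lambda aa^H\|\le\beta$, where $|a|=1$ and $\lambda\neq0$ is real. Then every leading eigenvector $w$ of $R$ satisfies
$$
\angle(w,a)\le\pi\beta/|\lambda|. \tag{A4}
$$
This is trivial if $\beta\ge|\lambda|/2$. Otherwise, the leading eigenvalue has modulus at least $|\lambda|/2$, and projecting the eigenvalue equation onto $a^\perp$ gives $\sin\angle(w,a)\le2\beta/|\lambda|$.

By Lemma 2(a), $|F|\le2\eta$ on unit arguments as soon as one of them is clean. In particular, $|f_i|\le2\eta$ for $i\in\mathcal G$.

(a) The iteration acts on complex lines. Represent the current line by $w=e_i+h$, where $h\perp e_i$ and $|h|$ is the tangent of the angle to $e_i$. Initially, $|h|\le\tan(3r/5)\le r$.

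Expand $a^H\hat Q[ww^H]w=\hat Q(a,w;w,w)$ in its last three slots. In the six terms that contain both $e_i$ and $h$, the form $Q_0$ vanishes and $F$ has a clean argument. Thus, for $|h|\le r$,
$$
\hat Q[ww^H]w=\kappa_ie_i+f_i+q,\qquad |q|\le12\eta|h|+K|h|^3\le\frac\kappa4|h| .
$$
The $i$th coordinate of this vector has modulus at least $\kappa-2\eta-\kappa/4\ge\kappa/2$. So the next iterate satisfies
$$
|h^+|\le\frac{2|f_i|}\kappa+\frac{|h|}2\le r .
$$
After $\lceil\log_2T\rceil$ iterations, $|h|\le4|f_i|/\kappa+1/T$. We may assume $T\ge\kappa/\eta$, so this is at most $9\eta/\kappa\le r/10$.

(b) If $w$ is clean and accepted, then (4) shows that the matrix $Q_0[ww^H]=\mathrm{diag}(\kappa_i|e_i^Hw|^2)$ is within $\tau+2\eta\le2\tau$ of $\lambda ww^H$. Some $e_i$ is a leading eigenvector of this diagonal matrix. By (A4), $\angle(w,e_i)\le4\pi\tau/\kappa\le r/10$.

(c) We use the random contraction argument of [17,18]. Fix $i\in\mathcal G$. Let $(H_\alpha)$ be an orthonormal basis of the Hermitian matrices that contains $e_ie_i^H$. Write $G=g\,e_ie_i^H+G'$, where $g$ is standard normal and independent of $G'$. The $H_\alpha$ also form a complex orthonormal basis of all matrices. So for every unit vector $c$,
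$$
\sum_\alpha|\hat Q[H_\alpha]c|^2=\|\hat Q(\cdot,\cdot\,;c,\cdot)\|_F^2\le K^2 .
$$

The matrix Gaussian series inequality [23] states that, for Hermitian $n\times n$ matrices $R_\alpha$ with $\|\sum_\alpha R_\alpha^2\|\le K^2$ and independent standard normal $g_\alpha$,
$$
\Pr\Big\{\Big\|\sum_\alpha g_\alpha R_\alpha\Big\|\ge y\Big\}\le2n\,e^{-y^2/(2K^2)}.
$$
Hence $\|\hat Q[G']\|\le y_0:=K\sqrt{2\log(4n)}$ with probability at least $1/2$. Also, $\Pr\{g\ge y\}\ge e^{-y^2}/8$ for $y\ge0$. So both $\|\hat Q[G']\|\le y_0$ and $g\ge y_0/\eta$ hold with probability at least $(4n)^{-2K^2/\eta^2}/16$. In that case,
$$
\big\|g^{-1}\hat Q[G]-\kappa_ie_ie_i^H\big\|\le3\eta .
$$

By (A4), such a run starts within angle $3\pi\eta/\kappa\le r/10$ of $e_i$. By the proof of (a), it ends at a unit vector $w$ within angle $9\eta/\kappa\le r/10$ of $e_i$. It has therefore moved by at most $r/5$. After a change of phase, $|w-e_i|\le9\eta/\kappa$, and so
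$$
\|\hat Q[ww^H]-\kappa_iww^H\|\le2\eta+3K\cdot\frac{9\eta}\kappa\le\frac\tau2 .
$$
This implies $|\lambda-\kappa_i|\le\tau/2$, so (4) holds and $w$ is accepted.

With the number of runs prescribed in Step 4, the probability that some $i\in\mathcal G$ has no such run is at most $n\exp(-4n^3)<0.01$. $\square$

## References

1. Comon, P. Independent component analysis, a new concept? *Signal Process.* **1994**, *36*, 287–314.
2. Bingham, E.; Hyvärinen, A. A fast fixed-point algorithm for independent component analysis of complex valued signals. *Int. J. Neural Syst.* **2000**, *10*, 1–8.
3. Novey, M.; Adali, T. On extending the complex FastICA algorithm to noncircular sources. *IEEE Trans. Signal Process.* **2008**, *56*, 2148–2154.
4. E, J.; Yang, M. Complex-valued FastICA estimator with a weighted unitary constraint: A robust and equivariant estimator. *Mathematics* **2024**, *12*, 1840.
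5. Ollila, E. The deflation-based FastICA estimator: Statistical analysis revisited. *IEEE Trans. Signal Process.* **2010**, *58*, 1527–1541.
6. Kothari, P.K.; Steurer, D. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
7. Jia, H.; Kothari, P.K.; Vempala, S.S. Beyond moments: Robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289, 2023.
8. Alqallaf, F.; Van Aelst, S.; Yohai, V.J.; Zamar, R.H. Propagation of outliers in multivariate data. *Ann. Stat.* **2009**, *37*, 311–331.
9. Hubert, M.; Raymaekers, J.; Rousseeuw, P.J. Cellwise outliers. arXiv:2604.14182, 2026.
10. Arora, S.; Ge, R.; Moitra, A.; Sachdeva, S. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. In *Proceedings of NIPS*, 2012.
11. Zeng, H.H.; Tong, L.; Johnson, C.R. Relationships between the constant modulus and Wiener receivers. *IEEE Trans. Inf. Theory* **1998**, *44*, 1523–1538.
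12. Schniter, P.; Johnson, C.R. Bounds for the MSE performance of constant modulus estimators. *IEEE Trans. Inf. Theory* **2000**, *46*, 2544–2560.
13. Schell, A. A robustness analysis of blind source separation. arXiv:2303.10104, 2023.
14. Buchholz, S.; Schölkopf, B. Robustness of nonlinear representation learning. In *Proceedings of ICML*, 2024.
15. Auddy, A.; Yuan, M. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156, 2023.
16. Zhu, B.; Jiao, J.; Steinhardt, J. Generalized resilience and robust statistics. *Ann. Stat.* **2022**, *50*, 2256–2283.
17. Ma, T.; Shi, J.; Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. In *Proceedings of FOCS*, 2016.
18. Schramm, T.; Steurer, D. Fast and robust tensor decomposition with applications to dictionary learning. In *Proceedings of COLT*, 2017.
19. Anandkumar, A.; Ge, R.; Hsu, D.; Kakade, S.M.; Telgarsky, M. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* **2014**, *15*, 2773–2832.
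20. Good, I.J. A new formula for cumulants. *Math. Proc. Camb. Philos. Soc.* **1975**, *78*, 333–337.
21. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, Germany, 1988.
22. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
23. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
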